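# Instance-Optimal On-Demand Communication for Asynchronous Multi-Agent Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many messages $M$ agents need in order to learn a $K$-armed stochastic bandit as well as a centralized learner, when their $N$ pulls occur at arbitrary unknown times. The answer is given for each pull schedule separately. We propose LDC, a protocol that leases pulls to agents on demand, needs no knowledge of the schedule or of $N$, and tolerates adversarial message loss. Combined with a batched learner, it attains the centralized gap-dependent regret bound up to an absolute constant, plus a constant for each round in which a message is lost.

Our main theorem shows that this algorithm is *instance-optimal*. For fixed $K$, on every schedule and every instance with means in $[1/4,3/4]$, it sends at most a constant times as many messages as any protocol with the same guarantee, even one designed for that schedule and instance, plus $O(M+\Psi)$. Here $\Psi=O(\log(1/\Delta)+\log\log N)$ and $\Delta$ is the smallest gap. The algorithm never needs more than $O(M\Psi)$ expected messages on reliable links. We also prove that $\Omega(M\Psi)$ can be necessary, even for protocols that do not tolerate loss.

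## 1 INTRODUCTION

Learning agents seldom act in step. An advertising server decides when a visitor arrives, a clinic when a patient enrolls, and a sensor when its battery permits. If such agents face the same multi-armed bandit, pooling their observations saves each of them from repeating the exploration of the others. The price is communication, and the right amount of it depends on who is active and when.

Chen et al. (2023) formalized this asynchronous multi-agent multi-armed bandit (MAMAB) problem and proposed On-Demand Communication (ODC). If agent $j$ makes $N_j$ pulls, ODC attains near-optimal group regret with $O(\sum_{j,j'}\min\{N_j,N_{j'}\})$ messages. Its principle is that communication should adapt to the actual pull times.

That work leaves the target of this adaptation unknown. It has no communication lower bound, so it does not say how many messages a given schedule requires, or how much is lost by not knowing the schedule. Moreover, one dropped message ends the cooperation between two ODC agents, and Chen et al. pose loss tolerance as an open problem.

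**Contributions.** We develop *Lease-on-Demand Communication* (LDC) and combine it with a learner called *Batched Arm Clearing* (BAC). Call a protocol $\rho$-efficient if it matches the centralized bound on suboptimal pulls within a factor $\rho$, with an allowance for rounds that suffer a loss.

- LDC runs any batched learner asynchronously, at a constant factor in regret and a constant cost per failed round. In particular, BAC-LDC is $\rho_0$-efficient for an absolute constant $\rho_0$ (Theorems 1 and 2). This gives a loss-tolerant protocol for the problem.
- On every schedule and every instance with means in $[1/4,3/4]$, BAC-LDC sends
$$O\big(\log(\rho K)\,(\mathrm{OPT}_\rho+M+\rho\Psi)\big)$$
messages, where $\mathrm{OPT}_\rho$ is the least cost of any $\rho$-efficient protocol on that schedule and instance (Theorem 3). This is our main result.
- For fixed $\rho$ and $K$, large $M$, and $\Psi$ at least a constant multiple of $\log M$, the worst-case cost is $\Theta(M\Psi)$. The lower bound needs only the reliable links and fixed schedules of Chen et al. (Theorem 4).

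**Prior Work.** We discuss the closest results here and give further credits in Appendix A. For synchronous agents and a known horizon, Yang et al. (2023) obtain optimal-order regret with $O(KM\log(1/\Delta))$ messages. X. Wang et al. (2025) give asynchronous algorithms whose guarantees nearly match synchronous ones. These are upper bounds for reliable links. On the lower-bound side, Y. Wang et al. (2020) show that $\Omega(M)$ messages are needed, He et al. (2022) prove a bound nearly linear in $M$ for asynchronous linear bandits, and Karpov and Zhang (2024) bound the number of synchronous communication rounds. We know of no earlier bandit protocol whose communication is optimal schedule by schedule.

## 2 ASYNCHRONOUS MULTI-AGENT BANDITS WITH MESSAGE LOSS

There are $M$ agents and $K\ge2$ arms. Arm $i$ gives independent Bernoulli rewards with mean $\mu(i)$ and has gap $\Delta_i=\max_{i'}\mu(i')-\mu(i)$. Let $\Delta\ge0$ be the difference between the two largest means. An instance is *regular* if all means lie in $[1/4,3/4]$.

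In each *round*, the environment activates one agent, which must pull one arm. Rounds carry nondecreasing time slots, so simultaneous pulls are served in some order and slots may be idle. An agent sees the slot of its round but not the number of earlier rounds.

Protocols are event-driven, as ODC is. The active agent may send messages before and after its pull, and any agent may send messages upon receiving one. This exchange finishes within the round. Protocols may use shared randomness and messages of any length. Ours use $O(K)$ numbers per message, as ODC does. Let $C$ be the number of point-to-point messages sent.

The environment may drop any message. It chooses activations and losses adaptively from the *traffic* so far, meaning the senders, receivers and times of all attempted messages. It does not see message contents, pulled arms or rewards. A round *fails* if one of its messages is dropped, and $F$ is the number of failed rounds. A *schedule* is an environment with a fixed sequence of activations and no loss.

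Let $N(i)$ be the total number of pulls of arm $i$. The group regret is $R=\sum_i\Delta_iN(i)$.

**Definition 1.** For $\rho\ge1$, a protocol is *$\rho$-efficient* if, for every instance, every $N$, every environment with at most $N$ rounds and every suboptimal arm $i$,
$$\mathbb E[N(i)]\le\rho\Big(\frac{\ln(K+N\Delta_i^2)}{\Delta_i^2}+\mathbb E[F]\Big).\tag{1}$$

The first term is the refined single-agent bound (cf. Auer and Ortner, 2010). For $N\ge K$ and $F=0$ it gives group regret $O(\rho\sum_{i:\Delta_i>0}\log N/\Delta_i)$.

Our bounds use the quantities
$$h(n)=\frac{\ln(1+n\Delta^2)}{\Delta^2},\qquad\psi(n)=\ln h(n),\qquad\Psi=\psi(N)+\ln\ln(8K),$$
with $h(n)=n$ if $\Delta=0$. The function $h$ is increasing and concave with $h(0)=0$, so $h(an)\le a\,h(n)$ for $a\ge1$. For $N\ge\max\{K,16\}$,
$$\Psi=O\big(\min\{\log N,\ \log(1/\Delta)+\log\log N\}\big).$$
Constants in $O(\cdot)$ are absolute unless stated otherwise.

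## 3 ALGORITHM DESIGN

We describe the communication protocol in §3.1 and the learner in §3.2.

### 3.1 LDC: Lease-on-Demand Communication Protocol

A *batched learner* repeats the following for $e=1,2,\dots$. It chooses a size $B_e$ and a distribution $p_e$ over arms, and then receives $B_e$ independent observations of arms drawn from $p_e$.

Under LDC, one agent serves as a *hub* and runs the learner, with one *epoch* per batch. The hub only has to answer messages, so its own pull rate is irrelevant. A *lease* of epoch $e$ permits an agent to make a stated number of pulls from $p_e$ without communicating. Leases remain valid after their epoch closes, so idle agents need not be notified.

The hub should divide the $B_e$ pulls among the agents that need them, but it does not know how many will ask. It therefore keeps a list of *members* of the epoch, whose *shares* sum to one. Each newcomer takes half of a largest share.

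An agent's *record* consists of the epoch of its latest lease and its cumulative pull count and reward sum for each arm in that epoch. The hub *absorbs* a record as follows.

- A record of an old epoch is ignored. Otherwise it replaces the stored record of its sender.
- If the stored records now contain at least $B_e$ observations, the epoch closes. The hub feeds a uniformly random subset of $B_e$ of them to the learner and opens epoch $e+1$ with no members.

**Algorithm 1** (LDC, one round of agent $j$). Initially no agent has a lease.

1. If $j$ has pulls left on its lease, it makes one, records it, and the round ends.
2. *Call.* Otherwise $j$ sends its record to the hub, which absorbs it.
3. *Trim.* Suppose the current epoch $e$ has members and $j$ is not one of them. The hub tells a member $j'$ with the largest share $\theta$ to cap its remaining lease at $\lceil\theta B_e/2\rceil$. Agent $j'$ does so and replies with its record, which the hub absorbs. If $e$ is still open, $j$ joins it, and $j$ and $j'$ both get share $\theta/2$.
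4. If the current epoch has no members, $j$ joins it with share $1$.
5. *Grant.* The hub sends $j$ a lease of the current epoch $e$ for $\lceil\theta_jB_e\rceil$ pulls, where $\theta_j$ is the share of $j$.
6. *Report.* Agent $j$ makes the first of these pulls and sends its record to the hub, which absorbs it.

If a message is lost, the remaining steps are skipped. If $j$ has not yet pulled, it pulls any arm and discards the reward. A round thus contains at most five messages.

### 3.2 BAC-LDC: Batched Arm Clearing with LDC

The learner should double its batches while the best arm is in doubt and lengthen them much faster afterwards. Define the width
$$w(s,m)=\sqrt{\frac{192}{s}\ln\big(2K\max\{1,m/s\}\big)}.$$
It is nonincreasing in $s$, nondecreasing in $m$, and satisfies $w(4s,m)\le w(s,m)/2$.

Each batch has a *horizon* $m$, an *incumbent* arm $a$, and demands $d_i\le m$ with $d_a=m$. It uses $B=\sum_id_i$ and $p(i)=d_i/B$, so that
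$$m\le B\le Km.\tag{2}$$
After the batch, each arm with $d_i>0$ gets the *size* $s_i=d_i$ and the fresh estimate
$$Y_i=\min\{1,\ (\text{total reward of arm } i\text{ in this batch})/d_i\}.$$
The other arms keep their sizes and estimates. The first batch has $m=1$, all $d_i=1$, and any incumbent.

**Algorithm 2** (BAC, planning the batch that follows one with horizon $m$ and incumbent $a$).

1. Put $g_i=Y_a-Y_i$. Arm $i$ is *cleared for* $m'$ if $g_i>2w(s_i,m')$.
2. The new horizon $m'$ is the largest power of two, at least $2m$, for which all arms $i\ne a$ are cleared. If there is none, $m'=2m$.
3. The new incumbent $a'$ maximizes $Y_i$. Set $d_{a'}=m'$.
4. For $i\ne a'$, set $d_i=\min\{4s_i,m'\}$ if $g_i\le12\,w(s_i,m')$, and $d_i=0$ otherwise.

If $m'>2m$, then $a'=a$ and every other arm is cleared for $m'$. The successive sizes of an arm are strictly increasing powers of two.

## 4 ANALYSIS OF REGRET AND COMMUNICATION COMPLEXITY

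Let $k_e$ be the number of agents that ever join epoch $e$. Theorems 1 and 2 hold for every instance and every environment with at most $N$ rounds.

### 4.1 Regret Results

**Theorem 1** (Expected Group Regret under LDC).

*(a) Let $R^{\circ}(n)$ be the expected regret of a batched learner in its first $n$ steps when it runs alone. Under LDC,*
$$\mathbb E[R]\le3R^\circ(2N)+2\,\mathbb E[F].$$
*The same inequality holds for the number of pulls of any one arm in place of the regret.*

*(b) BAC-LDC is $\rho_0$-efficient for an absolute constant $\rho_0$, and*
$$\mathbb E[R]=O\Big(\sum_{i:\Delta_i>0}\frac{\ln(K+N\Delta_i^2)}{\Delta_i}+\mathbb E[F]\Big).$$

The proof is in Appendix B.

**Remark 1** (Comparison with ODC.) The bound has no term that depends on $M$, and the algorithm does not use $N$. The regret bounds of Chen et al. (2023) have an additive term of order $KM^2$ and tune the confidence level to $N$.

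### 4.2 Communication Complexity

**Theorem 2** (Communication Complexity under LDC).

*(a) For any batched learner, $C\le15\sum_ek_e+5F$.*

*(b) BAC-LDC opens $O(\Psi)$ epochs in expectation. Hence $\mathbb E[C]=O(M\Psi+\mathbb E[F])$.*

**Corollary 1.** *BAC-LDC satisfies the following bounds.*

*(a) On a schedule in which agent $j$ has $N_j$ rounds, $\mathbb E[C]=O(\sum_j\min\{N_j,\Psi\})$.*

*(b) On a schedule in which at most $\bar M$ agents at a time are between their first and last rounds, $\mathbb E[C]=O(M+\bar M\Psi)$.*

*(c) If messages are lost independently with probability $p<1$, then $\mathbb E[F]$ and $\mathbb E[C]$ are $O((1-p)^{-5}M\Psi)$.*

Both results are proved in Appendix C.

For a schedule $\sigma$ and an instance $\nu$, let $\mathrm{OPT}_\rho(\sigma,\nu)$ be the infimum of $\mathbb E[C]$ on $(\sigma,\nu)$ over all $\rho$-efficient protocols. The competing protocol is chosen after $\sigma$ and $\nu$. It may be randomized, and it need not have a hub.

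**Theorem 3** (Instance Optimality). *There is an absolute constant $c$ such that, for every $\rho\ge1$, every schedule $\sigma$ with $N$ rounds and every regular instance $\nu$, BAC-LDC satisfies*
$$\mathbb E[C]\le c\,\ln(\rho K)\,\big(\mathrm{OPT}_\rho(\sigma,\nu)+M+\rho\Psi\big).$$

The proof, in Appendix D, has two steps. First, an efficient protocol cannot let many agents make many pulls in silence, since they cannot tell silence from isolation. In effect, every efficient protocol issues leases and obeys a budget on their total length. Second, if half the members of an epoch could have stayed silent from slightly before that epoch until their leases ran out, this budget would be exceeded. The remaining members can therefore be charged to messages of the competitor.

**Theorem 4** (Lower Bound with Reliable Communication). *For every $\rho$ and $K$ there are $c,c',M_0>0$ such that the following holds for $M\ge M_0$. Suppose a protocol satisfies (1) on all schedules, with no requirement under loss or adaptivity. Then, on every regular instance and the round-robin schedule with $N$ rounds,*
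$$\mathbb E[C]\ge c\,M\,\big(\psi(N)-c'\ln M\big).$$

The proof is in Appendix E.

**Table 1: Summary of Results** (messages on reliable links; $\rho$ and $K$ are fixed in the last two rows)

| | Uses $N$ | Tolerates loss | Messages |
|---|---|---|---|
| AAE-ODC, constant thresholds | Yes | No | $O(\sum_{j,j'}\min\{K\log N/\Delta^2,N_j,N_{j'}\})$ |
| BAC-LDC | No | Yes | $O(\sum_j\min\{N_j,\Psi\})$ |
| BAC-LDC, each schedule | No | Yes | $O(\mathrm{OPT}_\rho+M+\Psi)$ |
| Lower bound, round robin | | Not required | $\Omega(M(\Psi-O(\log M)))$ |

**Remark 2** (Pull counts do not determine the cost.) Fix $\rho\ge\rho_0$ and $K$, let $M$ and $\Psi/\log M$ be large, and give each agent $N/M$ pulls. If the agents take turns, the optimal cost is $\Theta(M\Psi)$. If they work one after another, it is $O(M+\Psi)$. No bound in terms of $N_1,\dots,N_M$ alone can therefore be tight on all schedules.

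**Remark 3** (The additive terms.) The term $M$ in Theorem 3 amounts to one exchange per agent over the whole run. A term of order $\rho\Psi$ cannot be avoided by any $\rho_0$-efficient protocol. Indeed, $M$ separate copies of BAC form an $O(M)$-efficient protocol that sends nothing, while Theorem 4 applies to every $\rho_0$-efficient protocol.

**Remark 4** (Competitors that know the horizon.) The proof of Theorem 3 applies (1) only to environments with at most $N$ rounds, so the competitor may be tuned to $N$. If it only guarantees $\rho(\ln N/\Delta_i^2+\mathbb E[F])$ in those environments, the theorem applies with $2\rho\ln N$ in place of $\rho$. The leading factor becomes $O(\log(\rho K\log N))$.

**Remark 5** (Comparison with synchronous agents.) With synchronous agents, a leader can do all the exploration with an expected number of messages that stays bounded as the horizon grows (P.-A. Wang et al., 2020). By Theorem 4, the cost of an efficient asynchronous protocol on round robin grows at least as $M\log\log N$.

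## 5 CONCLUSION AND FUTURE DIRECTION

For a fixed number of arms, one on-demand protocol matches the best loss-tolerant protocol for each schedule and regular instance, up to a constant factor and an additive $O(M+\Psi)$. In the worst case, loss tolerance does not change the order of the communication cost.

Several limitations remain. We do not know whether the factor $\log K$ in Theorem 3 is necessary, or what the best ratio is against competitors that assume reliable links. LDC tolerates lost messages, but an agent that disappears permanently, in particular the hub, can make $F$ large. Finally, exchanges are assumed to finish within a round. Instance optimality under message delays is open.

## A LITERATURE REVIEW

**Worst-case or instance-wise communication.** Local quotas are a standard tool in distributed resource control and count tracking (Afek et al., 1996; Keralapura et al., 2006; Cormode et al., 2008), and our leases belong to that tradition. Plaxton et al. (2007) give a competitive analysis of a different lease mechanism for aggregation. The notion of instance optimality is due to Fagin et al. (2003). Our competitors are constrained only through their regret, so the quota structure has to be derived from a statistical argument.

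**Reliable or unreliable links.** Madhushani et al. (2021) study the regret of synchronous agents under random link failures, delays and corruption. Isolating participants that communicate little is a classical device in message lower bounds (Dolev and Reischuk, 1985). We combine it with the change-of-measure method of Garivier et al. (2019).

**Known or unknown horizon.** Anytime learners with a doubly logarithmic number of batches were given by Jin et al. (2021) and Kalkanlı and Özgür (2021). We use BAC because Theorem 3 needs both the finite-time bound (1) and a bound on the number of batches in every range of scales. Its width is modeled on MOSS (Audibert and Bubeck, 2009).

In the remaining appendices, arm 1 has the largest mean and arm 2 the second largest.

## B PROOF OF THEOREM 1

### B.1 Proof of Theorem 1(a)

Let $L_e$ be the number of pulls made under leases of epoch $e$. Let $F_e$ be the number of failed rounds in which an agent joins epoch $e$. A round contains at most one join, so $\sum_eF_e\le F$.

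**Lemma 1.** *(i) An agent that uses up a lease of epoch $e$ has made at least $B_e/(2k_e)$ pulls under it. (ii) $L_e\le3B_e+F_e$.*

*Proof.* The shares sum to one, so the largest is at least $1/k_e$. Only a largest share is ever halved. Hence every share, and every halved share proposed in a trim, is at least $1/(2k_e)$. This gives (i).

While the epoch is open, each member $j$ satisfies
$$(\text{its observations of the epoch not stored at the hub})+(\text{its remaining lease})\le\lceil\theta_jB_e\rceil.$$
This holds after a grant, because the call delivered all earlier observations. It holds when the hub halves a share, because the reply delivered all observations and the lease was capped. No other step increases the left side.

Until the absorption that closes the epoch, the hub stores fewer than $B_e$ observations. Afterwards it grants no lease of that epoch. Therefore
$$L_e\le B_e+\sum_j\lceil\theta_jB_e\rceil\le2B_e+k_e.$$
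A member whose joining round does not fail has an observation stored at the end of that round. There are at most $B_e$ such members, so $k_e\le B_e+F_e$. ∎

Condition on the randomness of the environment and the learner, and on the first $e-1$ batches fed to the learner. Until epoch $e$ closes, the traffic is determined by $B_1,\dots,B_e$. So the conditioning fixes whether the epoch closes and how many observations each agent contributes. These observations are independent draws from $p_e$.

The batches fed to the learner therefore have the same law as in a stand-alone run. When the environment stops, extend them by fresh batches to an infinite stand-alone run.

Give each arm a cost in $[0,1]$, either its gap or the indicator of a fixed arm, and let $\gamma_e$ be the mean cost under $p_e$. Each leased pull of epoch $e$ is a fresh draw with conditional expected cost $\gamma_e$. At most $F$ pulls are not leased. By Lemma 1, $L_e\le3\min\{B_e,N\}+F_e$. Epoch $e$ opens only if $B_1+\dots+B_{e-1}\le N$. The expected total cost is thus at most
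$$3\,\mathbb E\sum_{e:\,B_1+\dots+B_{e-1}\le N}\min\{B_e,N\}\,\gamma_e+2\,\mathbb E[F].$$
Each batch in this sum has at least $\min\{B_e,N\}$ steps among the first $2N$ steps of the stand-alone run. This proves (a).

### B.2 Proof of Theorem 1(b)

By part (a), it suffices to analyze an infinite stand-alone run of BAC. Fix $\varepsilon\in(0,1]$ and put $z_0=192\ln(2K)/\varepsilon^2$, so that $w(m,m)\le\varepsilon$ for $m\ge z_0$.

Let $Z$ be the least $z\in\{z_0,2z_0,4z_0,\dots\}$ such that every estimate ever formed, of any arm $i$ at any size $s$, satisfies
$$|Y_i-\mu(i)|\le r_z(s):=\max\{\varepsilon,\ w(s,z)/4\}.$$

**Lemma 2.** $\mathbb E[Z]\le3z_0$.

*Proof.* Given the past, the total reward of an arm with demand $s$ is binomial with mean $s\mu(i)\le s$. By Bernstein's inequality, the estimate errs by more than $x$ with probability at most $2e^{-sx^2/3}$. This is trivial for $x>1$, since $Y_i\in[0,1]$. Each arm has at most one estimate at each dyadic size.

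Let $z=xz_0$ with $x\ge1$. Use $r_z(s)\ge w(s,z)/4$ for $s\le\sqrt x\,z_0$, and $r_z(s)\ge\varepsilon$ for larger $s$. Summing over dyadic sizes,
$$\Pr(Z>z)\le2K\Big[\sum_{s\le\sqrt xz_0}\Big(\frac{s}{2Kz}\Big)^4+\sum_{s>\sqrt xz_0}(2K)^{-64s/z_0}\Big]\le2K\Big[\frac1{8K^4x^2}+2(2K)^{-64\sqrt x}\Big]\le\frac1{x^2}.$$
Hence $\mathbb E[Z]\le z_0(1+\sum_{l\ge0}2^l4^{-l})=3z_0$. ∎

**Lemma 3.** *After any batch with horizon $m\ge Z$, every arm satisfies*
$$w(s_i,m)\le\Delta_i+\varepsilon\qquad\text{and}\qquad|Y_i-\mu(i)|\le\varepsilon+\Delta_i/4.$$
*The estimate of the incumbent errs by at most $\varepsilon$, and the next incumbent has gap less than $3\varepsilon$.*

*Proof.* Consider the last batch so far in which arm $i$ either had demand equal to the horizon or was cleared for the horizon. The first batch qualifies, so such a batch exists. Let $m_0$ be its horizon. In each later batch the horizon exactly doubled and $s_i$ exactly quadrupled.

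If the demand was $m_0$, there is no later batch, because a size cannot exceed the horizon. Then $s_i=m$ and $w(s_i,m)\le\varepsilon$.

Otherwise arm $i$ was cleared for $m_0$ at some size $s$, and $m\ge s_i\ge s(m/m_0)^2$. Thus $Z\le m\le m_0^2/s$, which gives $w(s,Z)\le\sqrt2\,w(s,m_0)$. The incumbent that cleared $i$ had size at least $s$, so
$$2w(s,m_0)<\Delta_i+2r_Z(s)\le\Delta_i+\max\{2\varepsilon,\ w(s,m_0)\}.$$
Hence $w(s,m_0)\le\Delta_i+\varepsilon$. Since $s_i\ge s$ and $m/s_i\le m_0/s$, we have $w(s_i,m)\le w(s,m_0)$. This proves the first bound.

Both error bounds follow from $|Y_i-\mu(i)|\le\max\{\varepsilon,w(s_i,m)/4\}$, since the incumbent has size $m$. Finally, $Y_{a'}\ge Y_1$ gives $\tfrac34\Delta_{a'}\le2\varepsilon$. ∎

Fix a suboptimal arm $i$ and take $\varepsilon=\Delta_i/20$. Let $t\ge2$ be the first batch whose horizon is at least $Z$.

*Batches up to $t+1$.* Before batch $t$, we have $s_i<Z$. Suppose that $i$ is the incumbent of batch $t$ and that the horizon $m'$ of this batch more than doubled. Then $i$ was already the incumbent and arm 1 was cleared, so
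$$2w(s_1,m')<-\Delta_i+2\max\{\varepsilon,\ w(s_1,m')/4\},$$
which is impossible. In all other cases $s_i$ at most quadruples in batch $t$. By Lemma 3, arm $i$ is never the incumbent after batch $t$. So $s_i\le16Z$ after batch $t+1$.

*Later batches.* When any later batch is planned, Lemma 3 gives $Y_a\ge\mu(1)-4\varepsilon$. Therefore $g_i\ge\tfrac34\Delta_i-5\varepsilon=\Delta_i/2$. Arm $i$ is sampled only if $w(s_i,m')\ge\Delta_i/24$, which implies
$$s_i=O\big(\ln(K+m'\Delta_i^2)/\Delta_i^2\big).$$
Indeed, either $s_i\Delta_i^2\le1$, or $\ln(2Km'/s_i)\le2\ln(K+m'\Delta_i^2)$.

Of the batches that begin within the first $n$ steps, all but the last have horizon at most $n$. The last one leaves $s_i\le16Z$ or at most quadruples $s_i$. The positive demands of arm $i$ are distinct powers of two, so they sum to
$$O\big(Z+\ln(K+n\Delta_i^2)/\Delta_i^2\big).$$
A full batch pulls arm $i$ exactly $d_i$ times in conditional expectation. Lemma 2 and part (a) now prove (b).

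## C PROOF OF THEOREM 2

### C.1 Proof of Theorem 2(a)

Consider the grants of epoch $e$ that a member receives after its first one. Each follows a call that reported a used-up lease of epoch $e$ and left the epoch open. By Lemma 1(i), there are fewer than $2k_e$ such grants over all members. So at most $3k_e$ grants of the epoch are delivered. A round with messages either fails or delivers a grant, and it has at most five messages. This proves (a).

### C.2 Proof of Theorem 2(b)

**Lemma 4.** *For every interval $J$ of length $\ell$, the expected number of batches of BAC whose horizon satisfies $\psi(m)\in J$ is $O(\ell+\ln\ln(8K))$.*

*Proof.* If $m\Delta^2\le1$, then $|\psi(m)-\ln m|\le1$. Horizons at least double, so such batches contribute $O(\ell+1)$. This settles the case $\Delta=0$.

For $\Delta>0$, take $\varepsilon=\Delta/20$ and define $Z$ and $t$ as in §B.2. By Lemma 2 and Jensen's inequality, the expected number of horizons between $\Delta^{-2}$ and $\max\{Z,10^{10}\Delta^{-2}\}$ is $O(\ln\ln(8K))$.

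From batch $t+1$ on, arm 1 is the incumbent. After each such batch, Lemma 3 gives $\Delta_i/2\le g_i\le3\Delta_i/2$ for all $i\ne1$. Consider such a batch whose horizon $m$ satisfies $y:=\Delta\sqrt m\ge10^5$.

At its end, $w(s_i,m)\le2\Delta_i$ for $i\neq1$. In each subsequent batch, one of three things happens to arm $i$:

- It is skipped. Then $w(s_i,m)\le w(s_i,m')<g_i/12\le\Delta_i/8$.
- It gets size $m'$. Then $w(s_i,m)\le\varepsilon\le\Delta_i/8$.
- Its size quadruples. Then $w(s_i,m)$ at least halves.

So after four batches, $w(s_i,m)\le\Delta_i/8$ for all $i\ne1$.

We claim that $w(s_i,my)<\Delta_i/4$ at that point. If $s_i\le m/y$, then $w(s_i,my)\le\sqrt2\,w(s_i,m)$. Otherwise
$$w(s_i,my)^2\le w(s_i,m)^2+\frac{192\ln y}{s_i}\le\frac{\Delta_i^2}{64}+192\,\Delta^2\,\frac{\ln y}{y}<\frac{\Delta_i^2}{16}.$$
All arms $i\ne1$ are therefore cleared for $my$, and the fifth batch has horizon at least $my/2$.

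In terms of $u=m\Delta^2$, five batches take $u$ to at least $u^{3/2}/2\ge u^{4/3}$. Since $\psi(m)=\ln\ln(1+u)-2\ln\Delta$, every five batches raise $\psi$ by at least an absolute constant. These batches also contribute $O(\ell+1)$. ∎

All opened epochs except the last have horizons in $[1,N]$, and $\psi(1)\ge-1$. Lemma 4 bounds their expected number by $O(\Psi)$. With $k_e\le M$, this proves (b).

### C.3 Proof of Corollary 1

For (a), agent $j$ joins at most $N_j$ epochs, and it joins each epoch at most once.

For (b), at most $\bar M$ members of an epoch had a round before the first join of that epoch. Each other member has its first round between the first and last joins of the epoch. This happens at most once per agent.

For (c), a round with a call succeeds with conditional probability at least $(1-p)^5$. By §C.1, at most $3\sum_ek_e$ such rounds succeed.

## D PROOF OF THEOREM 3

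Fix $\sigma$, a regular instance $\nu$, and a $\rho$-efficient protocol $\pi$. Put $\lambda=\ln(\rho K)$. An agent is *touched* in a set of rounds if it sends or receives a message in one of them under $\pi$.

### D.1 Change of Measure

Given a round $n$, set $u=n\Delta^2$ and
$$\varepsilon=\begin{cases}1/(8\sqrt n)&\text{if }u\le1,\\ \Delta/4&\text{if }u>1.\end{cases}$$
Let $\nu^\pm$ be the instance $\nu$ with $\mu(2)$ replaced by $\mu(1)\pm\varepsilon\in[1/8,7/8]$. Write $\Pr$ and $\Pr^\pm$ for probabilities under $\nu$ and $\nu^\pm$.

Under $\nu^-$, arm 2 has gap $\varepsilon$. Under $\nu^+$, all other arms have gap at least $\varepsilon$. The right side of (1) decreases with the gap, so we may apply (1) to these arms with $\varepsilon$ in place of their gaps.

After round $n$, let each agent read its rewards from its own independent tape for each arm. Let $H$ consist of the history of the first $n$ rounds, all random coins of the protocol, and all tapes of arms other than 2.

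**Lemma 5.** *Let $E$ be an event with $\Pr(E)\ge1/4$ that is determined by $H$ and the first $y-1$ entries of one agent's tape for arm 2.*

*(a) If $u\le1$ and $y\le n$, then $\Pr^\pm(E)\ge p_0$, an absolute positive constant.*

*(b) If $u>1$, $z\ge(K+u)^{2048\rho}$ and $y-1\le\ln z/(512\Delta^2)$, then $\Pr^+(E)\ge z^{-1/4}/16$.*

*Proof.* Let $D$ be the Kullback–Leibler divergence between the laws of these data under $\nu$ and under the alternative. Data processing gives $D\ge\Pr(E)\ln(1/\Pr^\pm(E))-\ln2$, so $\Pr^\pm(E)\ge e^{-4D}/16$.

By the chain rule, $D$ is the divergence of one reward of arm 2, times the expected number of such rewards in the data. We use $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$.

In (a), the mean moves by at most $9/(8\sqrt n)$, so each reward contributes at most $12/n$. Thus $D\le24$.

In (b), the mean moves by $5\Delta/4$, so each reward contributes at most $16\Delta^2$. Applying (1) to the first $n$ rounds gives
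$$D\le16\rho\ln(K+u)+\frac{\ln z}{32}\le\frac{\ln z}{16}.\qquad∎$$

### D.2 A Budget on Silent Pulls

**Lemma 6.** *There are absolute constants $c_1,c_2$ such that the following holds with $\Lambda=c_1(\rho K)^2$ and $k_0=c_2\rho\lambda$. Let $n\ge M$, and let $S$ be a set of $k\ge k_0$ agents. Suppose each $j\in S$ has at least $q$ rounds after round $n$ in $\sigma$. Suppose also that, with probability at least $1/2$, it is untouched from round $n+1$ through the $q$-th of them. Then $h(kq)\le\Lambda h(n)$.*

*Proof.* Consider the environment that follows $\sigma$ for $n$ rounds and then drops every message. From then on it activates only the agents of $S$, in their slots of $\sigma$. It retires an agent after $q$ further rounds, or after the first round in which that agent tries to send. This environment depends only on traffic, has at most $n+kq$ rounds, and has $F\le k\le n$.

On the event that $j$ is untouched under $\sigma$, it behaves identically in this environment. So it makes $q$ further pulls with probability at least $1/2$. For an integer $1\le y\le\lceil q/2\rceil$, define two events about the pulls after round $n$:

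- $E_j$: agent $j$ pulls arm 2 at least $y$ times.
- $E'_j$: agent $j$ makes $q$ pulls, fewer than $y$ of them on arm 2. Then at least $q/2$ are on other arms.

For each $j$, one of the two has probability at least $1/4$. Both are determined by $H$ and the first $y-1$ entries of $j$'s tape for arm 2, because $j$ receives nothing. Thus one of the following holds:

- (I) $\Pr(E_j)\ge1/4$ for at least $k/2$ agents.
- (II) $\Pr(E_j')\ge1/4$ for at least $k/2$ agents.

*Case $u\le1$.* It suffices to show that $kq<\Lambda n$. Suppose not. The hypothesis survives decreasing $q$, and $k\le n$, so we may assume $\Lambda n\le kq\le(\Lambda+1)n$. Take $y=\min\{n,\lceil q/2\rceil\}$. By (1), an arm with gap at least $\varepsilon$ is pulled at most $65\rho n\ln(K+\Lambda)$ times in expectation.

Under (I), Lemma 5(a) shows that arm 2 is pulled at least $p_0ky/2$ times in expectation under $\nu^-$. Hence
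$$\min\{k,\Lambda/2\}=O(\rho\ln(K+\Lambda)).$$
Under (II), the other arms are pulled at least $p_0kq/4$ times in expectation under $\nu^+$. Hence
$$\Lambda=O(\rho K\ln(K+\Lambda)).$$
Both conclusions are false if first $c_1$ and then $c_2$ are chosen large enough.

*Case $u>1$.* Put $z=kq\Delta^2$ and suppose $z\ge(K+u)^{2048\rho}$. Then $K+(n+kq)\Delta^2\le3z$. Take
$$y=\min\Big\{\Big\lceil\frac q2\Big\rceil,\Big\lceil\frac{\ln z}{512\Delta^2}\Big\rceil\Big\}.$$
We have $y\ge16\rho$, because $q\ge z/u$ and $\Delta\le1/2$.

Under (I), applying (1) to $\nu$ itself gives $ky/8\le\rho\ln(3z)/\Delta^2+\rho k$. Since $\rho k\le ky/16$,
$$\min\{z/2,\ k\ln z/512\}\le ky\Delta^2\le32\rho\ln z.$$
This is false for $k>2^{14}\rho$, which a large $c_2$ ensures.

Under (II), Lemma 5(b) and (1) for $\nu^+$ give, after multiplying by $\Delta^2$,
$$z^{3/4}/64\le K\rho\,\big(16\ln(3z)+u\big).$$
This is false too, since $z\ge3^{2048}$ and each of $K,\rho,u$ is at most $z^{1/2048}$.

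Hence $z<(K+u)^{2048\rho}$. As $K+u\le(1+u)^K$, we obtain $\ln(1+z)\le2049\rho K\ln(1+u)$. That is, $h(kq)\le2049\rho K\,h(n)\le\Lambda h(n)$. ∎

### D.3 Charging Epochs to the Competitor

Let $x_{j,n}$ be the expected number of messages that $j$ sends or receives in round $n$ under $\pi$ on $(\sigma,\nu)$. These are deterministic numbers with $\sum_{j,n}x_{j,n}=2\,\mathbb E[C_\pi]$.

Now fix a run of BAC-LDC on $(\sigma,\nu)$, and consider only epochs that have members. Let $m_e$ be the horizon of epoch $e$, and $f_e$ the round of its first join. For $n\ge1$, define
$$\mathcal N(n)=\{e:\ f_e>n,\ h(B_e/4)\le\Lambda h(n)\}.$$

**Lemma 7.** *For every $n\ge1$, $\mathbb E|\mathcal N(n)|=O(\lambda)$.*

*Proof.* Let $e\in\mathcal N(n)$. The first $n$ pulls used leases of earlier epochs. Lemma 1(ii) and (2) give $n\le3K\sum_{e'<e}m_{e'}\le3Km_e$. Also $h(m_e)\le h(B_e)\le4\Lambda h(n)$. Hence
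$$\psi(n)-\ln(3K)\le\psi(m_e)\le\psi(n)+\ln(4\Lambda),$$
and Lemma 4 applies. ∎

Let $n_e$ be the largest integer $n\in[0,f_e)$ with $\Lambda h(n)<h(B_e/4)$. By construction,
$$n_e<n<f_e\quad\Longrightarrow\quad e\in\mathcal N(n).\tag{3}$$

*Epochs with $n_e<M$.* By (3), such an epoch has $f_e\le M$ or lies in $\mathcal N(M)$. Among the epochs with $f_e\le M$, all but the last have all their joins in the first $M$ rounds. So these epochs have at most $2M$ members in total. By Lemma 7, all epochs with $n_e<M$ contribute $O(\lambda M)$ to $\mathbb E\sum_ek_e$.

*Epochs with $n_e\ge M$.* Call a member of epoch $e$ *returning* if it joins a later epoch. Let $v_e$ be the number of other members, so that $\sum_ev_e\le M$.

For a returning member $j$, let $a_{e,j}$ be the round in which it joins $e$, and $b_{e,j}$ the round of its next join. Define its *window* as
$$W_{e,j}=\{n:\ n_e<n<b_{e,j}\}.$$
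The agent uses up a lease of epoch $e$ before round $b_{e,j}$. By Lemma 1(i), the window contains at least $q_e=\lceil B_e/(2k_e)\rceil$ rounds of $j$.

Call $j$ *quiet* if $\sum_{n\in W_{e,j}}x_{j,n}\le1/2$. Since the run of BAC-LDC is fixed, the window is a fixed set of rounds. Under $\pi$, a quiet agent is untouched in it with probability at least $1/2$.

Suppose there were $k\ge\max\{k_0,k_e/2\}$ quiet members. Lemma 6 would give
$$h(B_e/4)\le h(kq_e)\le\Lambda h(n_e),$$
contrary to the definition of $n_e$. So fewer than $k_0+k_e/2$ members are quiet, and
$$\frac{k_e}2\le k_0+v_e+2\sum_{j\text{ returning}}\ \sum_{n\in W_{e,j}}x_{j,n}.\tag{4}$$

For a fixed pair $(j,n)$, we count the epochs with $n\in W_{e,j}$:

- At most one has $a_{e,j}\le n<b_{e,j}$, since these intervals are disjoint.
- At most one has $f_e\le n<a_{e,j}$, since all joins of an epoch precede those of the next.
- The others have $n_e<n<f_e$, so they lie in $\mathcal N(n)$ by (3).

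Thus $x_{j,n}$ occurs in at most $2+|\mathcal N(n)|$ of the inequalities (4). Sum these inequalities and take the expectation over the run of BAC-LDC. Lemma 7 and Theorem 2(b) give
$$\mathbb E\sum_ek_e=O\big(\lambda M+k_0\Psi+\lambda\,\mathbb E[C_\pi]\big).$$
Applying Theorem 2(a) and taking the infimum over $\pi$ proves Theorem 3.

## E PROOF OF THEOREM 4

Messages can no longer be dropped, so an agent may learn something from not being contacted. We split the round-robin schedule into windows and show that each needs $\Omega(M)$ messages nonetheless.

The first window starts after round $n=M$. A window that starts after round $n$ gives each agent $q$ rounds, with $q$ chosen below. We keep the notation of §D.1. Lemma 5 remains valid, because its proof uses (1) only on a schedule.

Let $\delta_j$ be the probability that $j$ is touched in the window. The window contains at least $\frac12\sum_j\delta_j$ messages in expectation.

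### E.1 Windows with $u\le1$

Take $q=\Gamma n/M$, where $\Gamma$ is a large integer depending on $\rho$ and $K$. Put $\kappa=q/n=\Gamma/M$, which is small if $M_0$ is large. We claim that $\sum_j\delta_j>M/\Gamma^2$. Suppose not.

Let $X_j\in\{0,1\}^q$ be the start of $j$'s tape for arm 2. Let $P$ be its law under $\nu$, and $P'$ its law under one of $\nu^\pm$. Put $\xi=P'/P$ and $\phi(x)=x-1-\ln x\ge0$, so that $\mathrm{KL}(P\|P')=\mathbb E_P\,\phi(\xi)$.

The variable $\ln\xi$ is a sum of $q$ independent terms of size $O(n^{-1/2})$ and mean $O(1/n)$. By Hoeffding's lemma it is sub-Gaussian with variance parameter $O(\kappa)$, and its mean is $O(\kappa)$. Since $|e^x-1|\le|x|e^{|x|}$ and $\phi(e^x)\le x^2e^{|x|}$,
$$\mathbb E_P(\xi-1)^2=O(\kappa),\qquad\mathbb E_P\,\phi(\xi)^2=O(\kappa^2).\tag{5}$$

Given $H$, let $U_j$ be the set of tapes on which $j$ sends nothing in the window provided it receives nothing. Put $\eta_j=P(U_j^c)$. An agent with $X_j\notin U_j$ is touched, so $\mathbb E[\eta_j]\le\delta_j$.

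Fix an agent $j_0$. We reveal $H$, which contributes divergence at most $12$, and then reveal tapes in three stages.

*Stage 1.* If $\eta_j>1/4$, reveal $X_j$. This costs $O(\kappa)=O(\kappa\sqrt{\eta_j})$. Otherwise reveal whether $X_j\in U_j$, and reveal $X_j$ if it is not. This costs
$$\mathbb E_P[\phi(\xi);U_j^c]+P(U_j)\,\phi\big(P'(U_j)/P(U_j)\big).$$
By (5) and Cauchy–Schwarz, the first term is $O(\kappa\sqrt{\eta_j})$ and $|P'(U_j)-P(U_j)|=O(\sqrt{\eta_j\kappa})$. As $\phi(1+x)\le x^2$ for $|x|\le1/2$, the second term is $O(\eta_j\kappa)$.

*Stage 2.* Simulate the messages of the window. An agent whose tape is hidden sends nothing until it receives a message, and at that moment we reveal its tape. Given everything revealed so far, a hidden tape has law $P(\cdot\mid U_j)$, or $P'(\cdot\mid U_j)$ under the alternative. Revealing it therefore costs at most $\mathrm{KL}(P\|P')/P(U_j)=O(\kappa)$. This happens with probability at most $\delta_j$.

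*Stage 3.* Reveal $X_{j_0}$ if it is still hidden, at cost $O(\kappa)$.

By the chain rule and Jensen's inequality, the total divergence is at most
$$12+O\Big(\kappa+\kappa\sum_j\sqrt{\delta_j}\Big)\le12+O(\kappa+\kappa M/\Gamma)=O(1),$$
with a constant that does not depend on $\Gamma$.

The revealed data determine all pulls of $j_0$ in the window. It makes at least $q/2$ of them on arm 2, or at least $q/2$ on the other arms. One of these events has probability at least $1/2$ under $\nu$. As in Lemma 5, that event has probability at least an absolute $p_1>0$ under $\nu^-$ or $\nu^+$, respectively.

This holds for every $j_0$. So one of $\nu^\pm$ incurs at least $p_1Mq/4=p_1\Gamma n/4$ suboptimal pulls in expectation. But (1) allows at most $64K\rho n\ln(K+\Gamma)$. For large $\Gamma$ this is a contradiction, and the claim follows.

### E.2 Windows with $u>1$

Take
$$q=\lceil(K+u)^{2048\rho}/\Delta^2\rceil,\qquad z=q\Delta^2,\qquad k=\lceil4096\rho\rceil.$$
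We claim that fewer than $k$ agents have $\delta_j\le1/(2k)$. Otherwise choose $k$ such agents. The event $G$ that none of them is touched has probability at least $1/2$.

Consider the schedule that, after round $n$, keeps only the window rounds of these $k$ agents, in their original slots. On $G$ they behave exactly as before. By (1) for this schedule, their expected number of pulls of arm 2 is at most
$$\rho\ln(K+u+kz)/\Delta^2\le2\rho\ln z/\Delta^2.$$
So for one of them, say $j$, the number $V$ of its pulls of arm 2 in the window satisfies $\mathbb E[V;G]\le\ln z/(2048\Delta^2)$. With $y=\lceil\ln z/(512\Delta^2)\rceil$, Markov's inequality gives $\Pr(G,\ V<y)\ge1/4$.

Now keep only the rounds of $j$ after round $n$. On this schedule, the event that $j$ sends nothing and pulls arm 2 fewer than $y$ times satisfies the hypothesis of Lemma 5(b). On that event, $j$ pulls other arms at least $q/2$ times. Applying (1) to $\nu^+$ gives
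$$z^{3/4}/32\le16K\rho\ln(3z),$$
which is false. The claim follows, and $\sum_j\delta_j\ge(M-k)/(2k)$.

### E.3 Counting the Windows

In this subsection, constants depend on $\rho$ and $K$. By §E.1 and §E.2, every complete window contains $\Omega(M)$ messages in expectation.

We start from $\psi(M)\le\ln M$. A window of the first kind raises $\psi$ by at most $\ln(1+\Gamma)$. A window of the second kind replaces $u$ by $u'=u+Mz$, where
$$\ln(1+u')\le\ln M+O(\ln(1+u)).$$
The first window of this kind therefore raises $\psi$ by $O(\ln M)$. After it we have $u\ge M$, so each later window raises $\psi$ by $O(1)$.

The first $N$ rounds thus contain $\Omega(\psi(N)-O(\ln M))$ complete windows. This proves Theorem 4.
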